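# On finding disjoint paths in a directed network with a large fractional multiflow, and some applications

Claude

*Autonomous unpublished manuscript*

**1.** We consider directed networks with integer capacities in which paths are requested between many pairs of nodes. Two cases are of special interest. In the first, all capacities equal one, so the paths must be arc-disjoint. In the second, all capacities are at least a given integer $K$. We ask how many requests can be served by whole paths when the maximum fractional multiflow has value $\varphi$. Below, $n$ is the number of nodes, $h=1+\lceil\log_2 n\rceil$, and $C$ denotes absolute constants, not always the same.

For one pair of nodes at distance $L$, Karzanov [1] (see also [2]) bounded the flow value by $Cn/L$ in his simple networks and by $Cn^2/L^2$ in unit-capacity networks. A many-pair form of the second inequality underlies the best published bounds in terms of $n$ for arc-disjoint paths in digraphs [3–5]. It allows one to round a multiflow while losing a factor of about $L=n/\sqrt\varphi$. We show that, for rounding, $L^2$ can be replaced by $L^3$. Put

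$$\Lambda:=\max\{1,\ n/\varphi,\ (n^2/\varphi)^{1/3}\}.$$

We prove that in every digraph with integer capacities at least $K$, a randomized polynomial algorithm serves at least

$$\frac{\varphi}{C\,h^{2+5/K}\,\Lambda^{1/K}}$$

requests. In particular, for unit capacities and $\sqrt n\le\varphi\le n^2$, it finds $\varphi^{4/3}/(Cn^{2/3}h^7)$ arc-disjoint paths. For $\varphi=n$ this is about $n^{2/3}$ paths, where the earlier bounds in terms of $n$ give about $n^{1/2}$, even in acyclic networks. We also show that with unit capacities a polynomial loss can be unavoidable when $\varphi\ge n^{2-\epsilon}$, for any fixed $\epsilon>0$. We do not claim that the exponent $1/3$ is best possible.

As an application, the approximation ratio for routing with congestion $K$ in general digraphs drops from order $n^{1/K}$ to $n^{1/(K+1)}$, up to logarithmic factors. For congestion two this replaces $n^{1/2}$ by $n^{1/3}$. Another application concerns serving requests in rounds.

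**2.** Let $G=(V,E)$ be a digraph with $n\ge2$ nodes, no loops, and integer capacities $c(e)\ge K\ge1$. Parallel arcs are merged and their capacities added. Paths are directed and simple. We are given a list of *requests* $(s_j,t_j)$ with $s_j\ne t_j$; a pair may occur repeatedly.

A *multiflow* $x$ assigns nonnegative weights to the $s_j$–$t_j$ paths of each request $j$. The total weight $x_j$ of request $j$ must be at most 1, and the load $x(e)$ of each arc at most $c(e)$. The *value* of $x$ is $\sum x_j$, and $\varphi>0$ is the maximum value. A *routing* is a multiflow with weights 0 and 1. Its *loss* is $\varphi$ divided by the number of requests it serves.

The closest earlier results are as follows.

A) In a unit-capacity digraph, all pairs at distance more than $L$ can be separated by $C(n/L)^2h^2$ arcs [4]. If $g$ paths with at most $L$ arcs are chosen greedily until none remains, this gives $\varphi\le g(L+1)+C(n/L)^2h^2$. The loss is therefore at most $Chn/\sqrt\varphi$. Since one path has loss $\varphi$, the worst case is about $n^{2/3}$; see [3–5].

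B) In acyclic and in undirected networks the loss is at most $C\sqrt n$ [6]. For digraphs, approximation within $n^{1/2-\epsilon}$ is NP-hard [7].

C) With capacities at least $K$, a loss of order $n^{1/K}$ is achievable [8,9]. Hardness $n^{\Omega(1/K)}$ is shown in [10].

There are also bounds in terms of the number of arcs, which can be better in sparse graphs. We do not improve those.

**3.** The algorithm repeats three steps.

1) Delete the served requests and the *saturated* arcs, that is, the arcs $e$ already used by $c(e)$ chosen paths. The other arcs keep their original capacities.

2) Find a maximum multiflow in the resulting network and decompose it into paths. Stop if its value is zero.

3) Choose one of these paths with probability proportional to its weight, and serve its request by it.

Each iteration solves one linear program of polynomial size, and the output is a routing.

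**Theorem 1.** *With probability at least $1/2$, the algorithm serves at least $\varphi/(Ch^{2+5/K}\Lambda^{1/K})$ requests.*

The reason is that a multiflow survives random deletions of arcs almost as if its paths had only $\Lambda$ arcs. To state this, fix a sufficiently large absolute constant $C_0$ and put

$$p:=\frac1{C_0h^5\Lambda},\qquad \varphi_0:=\frac{\varphi}{C_0h^2}.$$

Call an arc *thin* if $c(e)\le3h$.

**Theorem 2.** *Let $x$ be a rational multiflow of value $\varphi$. On a finite probability space, let $W$ be a random set of thin arcs and $\ell\ge0$ a random length function on $E$. Suppose that*

$$\Pr[A\subseteq W]\le p^{|A|}\quad\text{if the arcs of }A\text{ have a common tail or a common head},\tag{1}$$

$$\sum_e x(e)\,\mathbb E\,\ell(e)\le\varphi_0.\tag{2}$$

*Let $d(u,v)$ be the minimum of 1 and the $\ell$-distance from $u$ to $v$ in $G-W$, and let $D:=\mathbb E\,d$. Then the requests with $D(s_j,t_j)\ge1/2$ have total weight at most $\varphi/2$ in $x$.*

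No independence is assumed between different nodes, or between $W$ and $\ell$. This matters because the arcs of one chosen path are strongly correlated.

*Proof of Theorem 1.* Put $\theta:=p^{1/K}/100$ and $r:=\lfloor\theta\varphi_0\rfloor$. Run the algorithm for $r$ iterations, but halt earlier if step 2 finds a value below $\varphi_0$. At the end, let $W$ be the set of saturated thin arcs and $J'$ the set of served requests.

Whatever happened before, an iteration uses an arc $e$ with probability at most $c(e)/\varphi_0$ and serves a request $j$ with probability at most $1/\varphi_0$. Hence $\Pr[j\in J']\le\theta$.

Let the arcs of $A$ have a common tail or a common head. A path contains at most one of them. So saturating all of them requires disjoint sets of iterations, with $c(e)$ iterations using each $e\in A$. This has probability at most

$$\prod_{e\in A}\frac{r^{c(e)}}{c(e)!}\Big(\frac{c(e)}{\varphi_0}\Big)^{c(e)}\le\prod_{e\in A}(3\theta)^{c(e)}\le(p/4)^{|A|}.$$

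The middle bound also shows that some non-thin arc is saturated with probability at most $n^2\,2^{-3h}\le1/8$.

Let $F$ be the event that the maximum multiflow in $G-W$ for the requests outside $J'$ has value below $\varphi_0$. Suppose $\Pr F\ge1/4$, and condition on $F$. Then (1) holds and $\Pr[j\in J']\le4\theta$. By linear programming duality, each outcome has $\ell\ge0$ and $y_j\ge0$ with

$$\sum_e c(e)\ell(e)+\sum_jy_j<\varphi_0,\qquad y_j+d(s_j,t_j)\ge1\quad(j\notin J').$$

Thus (2) holds for a maximum multiflow $x$ of the original network, and

$$\sum_jx_jD(s_j,t_j)\ge\varphi-4\theta\varphi-\varphi_0>3\varphi/4.$$

But Theorem 2 and $D\le1$ bound this sum by $3\varphi/4$. Hence $\Pr F<1/4$.

With probability more than $1/2$, therefore, $F$ fails and only thin arcs are saturated. Then there was no early halt, and $r$ requests were served. The algorithm always serves at least one request, so in this event it serves at least $\theta\varphi_0/2$. ∎

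Parts 4–6 prove Theorem 2. Part 4 gives counterparts of Karzanov's two inequalities. Part 5 makes the network acyclic by grouping nodes into clusters. Part 6 shows that a path with large $D$ must meet many different paths, and that paths meeting a common short path have small $D$ on average.

**Remark.** The last step is modelled on Abboud and Bodwin's bound $C(n+(nk)^{2/3})$ for preserving reachability between $k$ pairs [11]. There, capacities play no role and one counts the paths meeting a fixed path. Related uses of a path as a hub appear in [12,13]. The clusters follow the expander hierarchies of [14,15], and Lemma 5 is a variant of the Leighton–Rao theorem [16]. None of these results is needed in the proof.

**4.** Fix the data of Theorem 2. Both $d$ and $D$ satisfy the directed triangle inequality. For an arc $e=uv$ we have $D(u,v)\le\mathbb E\ell(e)+p$. Put

$$\delta:=\tfrac1{100},\qquad\varepsilon:=2ph,\qquad\alpha:=30ph^3,\qquad\omega:=80p^2h^{3/2}\sqrt\varphi.$$

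Let $\beta(e):=16p^2h$ on thin arcs and $\beta(e):=0$ on the others, and let $\lambda:=2\,\mathbb E\ell+\beta$. For $X\subseteq V$, write $E(X)$ for the arcs with both ends in $X$, and put

$$\Gamma(X):=2\sum_{e\in E(X)}x(e)\,\mathbb E\ell(e)+(\alpha+\omega)|X|,\qquad\Gamma:=\Gamma(V).$$

The definitions of $\Lambda$ and $p$, together with (2), give

$$h\varepsilon\le2/C_0,\qquad n^2p^3h^8\le\varphi/C_0,\qquad h^2\Gamma\le112\,\varphi/C_0.\tag{3}$$

The first lemma is a form of the count used for unit-capacity networks in [1,2].

**Lemma 1.** *Let $X$ be linearly ordered, and let $0\le y\le x$ be supported on forward arcs of $E(X)$. Suppose the arcs passing over each gap between consecutive nodes have total $y$-weight at most $2\varphi$. Then $\sum y(e)\beta(e)\le\omega|X|$.*

*Proof.* Call the number of gaps under an arc its span. There are at most $s|X|$ forward arcs of span at most $s$, and a thin arc has weight at most $3h$. The arcs of larger span have total weight at most $2\varphi|X|/s$. Taking $s=\sqrt{2\varphi/(3h)}$ bounds the weight of thin arcs by $5\sqrt{h\varphi}\,|X|$. ∎

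For a function $\pi$ on $V$ and an arc $e=uv$, write

$$\nabla\pi(e):=\pi(v)-\pi(u),\qquad \operatorname{ex}_\pi(e):=(\nabla\pi(e)-\lambda(e))^+.$$

Let $\mathcal P^+$ be the family of functions $\pi$ such that, at every node, the sum of $x(e)\operatorname{ex}_\pi(e)$ over the leaving arcs is at most $\alpha$. Define $\mathcal P^-$ in the same way with entering arcs.

Both families are convex and closed under adding constants. The family $\mathcal P^+$ is closed under taking the minimum of two functions: on the arcs leaving $u$, compare with the function that is smaller at $u$. Similarly, $\mathcal P^-$ is closed under taking the maximum.

The next lemma says that, from a single source, each node can be charged only once, as in a simple network.

**Lemma 2.** *For every node $z$ there are functions $\pi_z\in\mathcal P^+$ and $\pi^z$ with $-\pi^z\in\mathcal P^-$ such that, for all $u$,*

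$$D(z,u)\le\pi_z(u)\le D(z,u)+\varepsilon,\qquad D(u,z)\le\pi^z(u)\le D(u,z)+\varepsilon.$$

*Proof.* The hypotheses are invariant under reversing all arcs, so it suffices to construct $\pi=\pi_z$. Put $\tau:=2p$ and

$$\pi(u):=\tau\ln\sum_{y\in V}\exp\frac{D(z,y)-2D(u,y)}{\tau}.$$

Fix $u$, and let $q(y)$ be the probability distribution proportional to the terms of this sum. The term $y=u$ gives $\pi(u)\ge D(z,u)$. On the other hand, $\pi(u)$ equals the $q$-average of $D(z,y)-2D(u,y)$ plus $\tau$ times the entropy of $q$. The triangle inequality therefore gives

$$\pi(u)\le D(z,u)-\sum_yq(y)D(u,y)+\tau\ln n.$$

This proves the upper bound on $\pi(u)$. It also shows that the random variable $g:=\sum_yq(y)d(u,y)\in[0,1]$ satisfies $\mathbb Eg\le\varepsilon$.

Let $e=uv$. If $e\notin W$, then $d(u,y)-d(v,y)\le\ell(e)$. In any case this difference is at most $d(u,y)$. Hence

$$D(u,y)-D(v,y)\le\mathbb E\ell(e)+\rho(y),\qquad\rho(y):=\mathbb E[\mathbf 1_{e\in W}\,d(u,y)]\le p.$$

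Since $\exp s\le1+2s$ on $[0,1]$,

$$\nabla\pi(e)\le2\,\mathbb E\ell(e)+\tau\ln\sum_yq(y)\exp\frac{2\rho(y)}\tau\le2\,\mathbb E\ell(e)+\gamma(e),$$

where $\gamma(e):=4\,\mathbb E[\mathbf 1_{e\in W}\,g]$.

Let $A$ be the set of arcs leaving $u$ with $\gamma(e)>\beta(e)$. These arcs are thin. Put $Y:=|A\cap W|$ and $\Delta:=2p|A|+h$. Expanding $\exp Y$ as a product over $A$ and using (1), we get $\mathbb E\exp Y\le\exp(2p|A|)$. As $Y$ is a nonnegative integer,

$$\mathbb E(Y-\Delta)^+\le\exp(-\Delta)\,\mathbb E(\exp Y-1)\le2p|A|\exp(-h)\le2p.$$

Now $Yg\le\Delta g+(Y-\Delta)^+$, so

$$\sum_{e\in A}\gamma(e)=4\,\mathbb E[Yg]\le4\Delta\varepsilon+8p\le\sum_{e\in A}\beta(e)+10ph^2.$$

Finally, $\operatorname{ex}_\pi\le(\gamma-\beta)^+$ and $x(e)\le3h$ on $A$. Hence $\pi\in\mathcal P^+$. ∎

A nested family of source sets costs only a logarithm more than one source.

**Lemma 3.** *Let $\pi_0,\dots,\pi_t\in\mathcal P^+$, where $t<n$, take values in $[0,2]$. Then there are $\gamma\ge0$ on $E$ with $\sum x(e)\gamma(e)\le201h\alpha n$, and functions $\Pi_0,\dots,\Pi_t$, such that for every $b$*

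$$\min_{a\ge b}\pi_a-\delta\le\Pi_b\le\pi_b,\qquad\nabla\Pi_b\le\lambda+\gamma.$$

*Proof.* Put $\sigma:=\delta/h$, $w_a(u):=\exp(-\pi_a(u)/\sigma)$, $S_b:=w_b+\dots+w_t$, and $\Pi_b:=-\sigma\ln S_b$. The bounds on $\Pi_b$ are immediate. For $e=uv$, Jensen's inequality gives

$$\nabla\Pi_b(e)\le\sum_{a\ge b}\frac{w_a(u)}{S_b(u)}\nabla\pi_a(e)\le\lambda(e)+\gamma(e),\qquad\gamma(e):=\sum_{a=0}^t\frac{w_a(u)}{S_a(u)}\operatorname{ex}_{\pi_a}(e).$$

For $a<t$ we have $w_a/S_a\le\ln(S_a/S_{a+1})$. Therefore $\sum_aw_a/S_a\le1+\ln n+2/\sigma\le201h$. Sum over the arcs leaving each node. ∎

**5.** Write $x$ as a sum of paths $P_1,\dots,P_M$, with repetitions, all of the same weight $\eta=\varphi/M$. The constructions below are used only in the analysis.

We define *clusters* recursively, starting with $V$. For a cluster $X$ with $|X|\ge2$, choose $T(X)\subseteq E(X)$ of least total load such that every strong component of $(X,E(X)\setminus T(X))$ has at most $|X|/2$ nodes. These components are the child clusters of $X$. Order them so that the arcs of $E(X)\setminus T(X)$ between them go forward, as when a matrix is put in block-triangular form.

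This produces a linear order of $V$ in which every cluster is an interval. There are fewer than $2n$ clusters, and each node lies in at most $h$ of them. In particular, $\sum_X\Gamma(X)\le h\Gamma$.

**Lemma 4.** *Let $S\subset X$ with $|S|\le|X|/2$, and let $T_S$ be the set of arcs of $T(X)$ having an end in $S$. Then the arcs from $S$ to $X\setminus S$ have total load at least $x(T_S)$. So do the arcs from $X\setminus S$ to $S$.*

*Proof.* In $T(X)$, replace $T_S$ by either of these two sets of arcs. Each resulting strong component lies in $S$ or in a child of $X$. The new set is thus admissible, and the minimality of $T(X)$ applies. ∎

Next we cut the paths into *passages*. Consider a path lying in a cluster $X$. If $X$ is a single node, or the path uses an arc of $T(X)$, it is a passage through $X$. Otherwise the path visits children of $X$ in increasing order, with one segment in each, and we treat these segments recursively. Starting from $X=V$, this splits each $P_i$ into passages through disjoint clusters, running from left to right and joined by single arcs.

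The first and last nodes of a passage are its *entry* and *exit*. Its *pivot* is the tail of its first arc in $T(X)$, or the only node of $X$ if $|X|=1$.

From now on we ignore clusters without passages. Write $\sum^X$ for $\eta$ times the sum over the passages through $X$. For a function $\pi$, let $\pi(X)$ be its average over the pivots of these passages. Given a family $\mathcal Q$ of functions, put

$$\iota_X(u):=\sup_{\pi\in\mathcal Q}(\pi(X)-\pi(u))^+,\qquad o_X(u):=\sup_{\pi\in\mathcal Q}(\pi(u)-\pi(X))^+.$$

**Lemma 5.** *Let $\mathcal Q$ be nonempty and closed under adding constants, and suppose that every $\pi\in\mathcal Q$ satisfies*

$$\sum_{e\in E(X)}x(e)(\nabla\pi(e)-\beta(e))^++\omega|X|\le g.$$

*(a) For $\pi\in\mathcal Q$, both $\sum^X(\pi(X)-\pi(\mathrm{entry}))^+$ and $\sum^X(\pi(\mathrm{exit})-\pi(X))^+$ are at most $2g$.*

*(b) If $\mathcal Q$ is closed under minima, both $\sum^X\iota_X(\mathrm{entry})$ and $\sum^X\iota_X(\mathrm{pivot})$ are at most $2hg$.*

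*(c) If $\mathcal Q$ is closed under maxima, then $\sum^Xo_X(\mathrm{exit})\le2hg$.*

*Proof.* Assume $|X|\ge2$, since otherwise all the sums vanish. Let $w\le\varphi$ be the total weight of the passages through $X$.

Suppose a flow $y\le x$ on $E(X)$ carries a mass distribution $\nu$ of total weight $w$ onto a distribution $\nu'$. We may remove its cycles and apply Lemma 1 to a topological order of its support. For any nondecreasing 1-Lipschitz function $\psi$, this gives

$$\sum_u(\nu'(u)-\nu(u))\,\psi(\pi(u))\le\sum_ey(e)(\nabla\pi(e))^+\le g.\tag{4}$$

Let $m$ be a median of the values of $\pi$ on the nodes of $X$. The passages with pivots in a set $S$ have weight at most $x(T_S)$. By Lemma 4 and the max-flow min-cut theorem, a flow $y\le x$ carries the mass of the pivots into $\{\pi\ge m\}$. Likewise, such a flow supplies that mass from $\{\pi\le m\}$. Apply (4) with $\psi=\min(\cdot,m)$ and $\psi=\max(\cdot,m)$, respectively. We find that $\sum^X(m-\pi(\mathrm{pivot}))^+$ and $\sum^X(\pi(\mathrm{pivot})-m)^+$ are both at most $g$.

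The deviations above and below a mean have equal sums. Comparing $\pi(X)$ with $m$, we obtain

$$\textstyle\sum^X(\pi(X)-\pi(\mathrm{pivot}))^+=\sum^X(\pi(\mathrm{pivot})-\pi(X))^+\le g.\tag{5}$$

The initial parts of the passages carry entries to pivots, and their final parts carry pivots to exits. Applying (4) to these two flows, with $\psi=\min(\cdot,\pi(X))$ and $\psi=\max(\cdot,\pi(X))$, and adding (5) proves (a).

For (b), inequality (5) implies that for $\pi,\pi'\in\mathcal Q$

$$(\min(\pi,\pi'))(X)\ge\min(\pi(X),\pi'(X))-2g/w.$$

For each $u\in X$ choose any $f_u\in\mathcal Q$ with $f_u(X)=0$. Form $f:=\min_uf_u\in\mathcal Q$ by pairwise minima along a binary tree of depth at most $h-1$. Then $f(X)\ge-2(h-1)g/w$. By (a),

$$\textstyle\sum^X(-f_{\mathrm{entry}}(\mathrm{entry}))^+\le\sum^X(-f(\mathrm{entry}))^+\le2g+2(h-1)g.$$

Taking the supremum over the choices of the $f_u$ proves the claim for entries. For pivots use (5) in place of (a). Part (c) is symmetric, with maxima in place of minima. ∎

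Both $\mathcal P^+$ and $\mathcal P^-$ satisfy the hypothesis with $g=\Gamma(X)$. Henceforth $\iota_X$ refers to $\mathcal P^+$ and $o_X$ to $\mathcal P^-$, and $\bar\iota_X$ is the average of $\iota_X$ over the pivots.

Extend $D$ to clusters by averaging over independently chosen pivots. The triangle inequality persists. Lemma 2 gives

$$D(u,X)\le\varepsilon+\iota_X(u),\qquad D(X,u)\le\varepsilon+o_X(u),\qquad D(X,X)\le\varepsilon+\bar\iota_X.\tag{6}$$

For example, $D(u,X)\le\pi_u(X)\le\pi_u(u)+\iota_X(u)$.

For a cluster $Z$, let $\pi_Z$ and $\pi^Z$ be the averages of $\pi_z$ and $\pi^z$ over its pivots $z$. By convexity, the conclusions of Lemma 2 hold with $Z$ in place of $z$.

**6.** An arc joining two consecutive passages of some $P_i$, together with their two clusters, is called a *link*. Links coming from different indices $i$ are regarded as distinct.

A *route* with index $i$ is a sequence $X_0,k_0,X_1,\dots,k_{m-1},X_m$ in which $k_r$ is a link from $X_r$ to $X_{r+1}$, and $X_0,X_m$ are the first and last clusters of $P_i$. Its request $j$ is that of $P_i$. It enters $X_0$ at $s_j$ and exits $X_m$ at $t_j$; its other entries and exits are the ends of its links. A route need not be a path of $G$. Its clusters are disjoint and run from left to right, so $m<n$.

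A *system* is a set of routes with distinct indices and no common link. Each route has weight $\eta$. A *rearrangement* of a system is a system with the same indices and the same links. The paths $P_i$ themselves give a system.

Define the length of a route by

$$\|R\|:=\sum_{X\text{ on }R}\big(\iota_X(\mathrm{entry})+o_X(\mathrm{exit})+\bar\iota_X\big)+\sum_{\text{links of }R}\lambda(e).$$

In any system, the entries at $X$ belong to distinct passages, and so do the exits. Also, the links of each $P_i$ pass over any gap of our order at most twice. Lemmas 5 and 1 therefore give, for every system,

$$\eta\sum_R\|R\|\le6h\sum_X\Gamma(X)+\Gamma\le7h^2\Gamma.\tag{7}$$

Fix a system and take a uniformly random rearrangement of it. Let $N(X)$ be the number of its links leaving $X$. If route $i$ leaves $X$ by a link, let $f_i(X)$ be the fraction of the $N(X)$ routes leaving $X$ that share no later cluster with route $i$.

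**Lemma 6.** *Condition on the initial part of route $i$ up to a cluster $X$ that is not its last. Then, for every link $k$ of the system leaving $X$,*

$$\mathbb E\big[\mathbf 1\{\text{route }i\text{ uses }k\}\,(1-f_i(X))\big]\le1/N(X).$$

*Proof.* Consider the pairs consisting of a rearrangement and an index $i'$, such that route $i$ has the prescribed initial part and uses $k$, while route $i'$ leaves $X$ and shares a later cluster with route $i$. Exchange the parts of these two routes between $X$ and their first later common cluster. If $i'=i$, do nothing.

The result is a rearrangement with the same prescribed initial part, in which route $i'$ uses $k$. It determines $i'$, and repeating the exchange recovers the original rearrangement. So there are at most as many pairs as rearrangements with this initial part. This is the required inequality. ∎

Call a sequence of clusters $Z_0,\dots,Z_t$ with $t<n$ a *chain* if $D(Z_a,Z_b)\le3\delta$ whenever $a<b$. Call a request *far* if $D(s_j,t_j)\ge1/2$. Put

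$$\mu:=\frac{\delta\varphi}{64\,\varepsilon n},\qquad B:=\frac{\delta\mu}{4\varepsilon}.$$

**Lemma 7.** *Suppose a system has weight at least $\varphi/4$ and all its requests are far. Then it has a rearrangement in which the routes visiting some chain have total weight more than $B$.*

*Proof.* Consider a link $k$ from $X$ to $X'$ with arc $e=uv$, and a function $\pi=\pi_Z$. Put

$$|k|:=o_X(u)+\lambda(e)+\iota_{X'}(v),\qquad\xi_\pi(k):=(\pi(u)-\pi(X))^++\operatorname{ex}_\pi(e).$$

By the definitions, $\pi(X')-\pi(X)\le|k|+\xi_\pi(k)$. By Lemma 2 and (6), also

$$\pi(X')-\pi(X)\le D(X,X')+\varepsilon\le|k|+4\varepsilon.$$

Hence, for every $f\in[0,1]$,

$$\pi(X')-\pi(X)\le|k|+(1-f)\xi_\pi(k)+4\varepsilon f.\tag{8}$$

Lemma 5(a) and the definition of $\mathcal P^+$ give

$$\eta\sum_{k\text{ leaving }X}\xi_\pi(k)\le2\Gamma(X)+\alpha|X|\le3\Gamma(X).\tag{9}$$

Take a uniformly random rearrangement, and call $X$ *light* if $\eta N(X)\le\mu$. For a route $R=(X_0,k_0,\dots,X_m)$ with index $i$, write $f_r:=f_i(X_r)$. For $0\le l<h$, let $\pi_{l,r}:=\pi_{X_s}$, where $s=2^l\lfloor r/2^l\rfloor$. This function is determined by the part of $R$ up to $X_r$. Define

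$$\kappa(R):=\|R\|+\sum_{l<h}\sum_{r<m}(1-f_r)\,\xi_{\pi_{l,r}}(k_r)+4\varepsilon\,|\{r<m:X_r\text{ is light}\}|.$$

Condition on the part of $R$ up to $X_r=X$. By Lemma 6 and (9), the corresponding term of the double sum has expectation at most $3\Gamma(X)/(\eta N(X))$. Exactly $N(X)$ routes leave $X$, and there are fewer than $2n$ clusters. With (7) and (3), this yields

$$\mathbb E\Big[\eta\sum_R\kappa(R)\Big]\le7h^2\Gamma+3h^2\Gamma+8\varepsilon n\mu\le\delta\varphi/4.$$

So some rearrangement contains a route $R$ with $\kappa(R)\le\delta$. Fix both.

Let $w_t$ be the weight of the routes that visit at least one of $X_0,\dots,X_{t-1}$, with $w_0=0$. A route counted in $f_r$ meets $R$ for the last time at $X_r$. Thus the sum of $f_r$ over the non-light $X_r$ with $r<t$ is at most $w_t/\mu$.

For $s<t$, split $[s,t)$ into at most $2h$ dyadic intervals. If $[a,b)$ is one of them, then

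$$D(X_a,X_b)\le\pi_{X_a}(X_b),\qquad\pi_{X_a}(X_a)\le2\varepsilon+\bar\iota_{X_a}.$$

Bound the increments of $\pi_{X_a}$ along this interval by (8), with $f=f_r$, and add over the intervals. We obtain

$$D(X_s,X_t)\le4h\varepsilon+\kappa(R)+4\varepsilon w_t/\mu.$$

The right-hand side is at most $3\delta$ whenever $w_t\le B$.

If $w_m\le B$, then (6) gives $D(s_j,t_j)\le2\varepsilon+\|R\|+3\delta<1/2$ for the request of $R$. This request is far, so $w_m>B$. Choose $t$ with $w_t\le B<w_{t+1}$. Then $X_0,\dots,X_t$ is the required chain. ∎

*Proof of Theorem 2.* Suppose the far requests have weight more than $\varphi/2$, and take the system formed by their paths. While its weight is at least $\varphi/4$, rearrange it by Lemma 7 and remove all routes visiting the chain found. We obtain at most $\varphi/B$ chains. The removed routes form a system $\mathcal S$ of weight more than $\varphi/4$, and each of them is assigned to a chain that it visits.

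For each chain $Z_0,\dots,Z_t$, apply Lemma 3 to $\pi_{Z_0},\dots,\pi_{Z_t}$. Apply it also in the reversed network to $\pi^{Z_t},\dots,\pi^{Z_0}$. This gives functions $\Pi_b$ and $\Pi^b$ with

$$\begin{aligned}\min_{a\ge b}D(Z_a,u)-\delta&\le\Pi_b(u)\le D(Z_b,u)+\varepsilon,\\ \min_{a\le b}D(u,Z_a)-\delta&\le\Pi^b(u)\le D(u,Z_b)+\varepsilon.\end{aligned}\tag{10}$$

Let $\lambda'$ be $\lambda$ plus all the functions $\gamma$ obtained, two for each chain. Put $\Gamma':=\Gamma+\sum x(e)(\lambda'(e)-\lambda(e))$. Since $\varphi/B\le Cnp^2h^2$, (3) gives

$$h^2\Gamma'\le h^2\Gamma+402h^3\alpha n\,\varphi/B\le h^2\Gamma+Cn^2p^3h^8\le C\varphi/C_0,\tag{11}$$

where $C$ does not depend on $C_0$.

All the functions $\Pi_b$ and $-\Pi^b$ lie in the family $\mathcal Q:=\{\pi:\nabla\pi\le\lambda'\}$, which is closed under both minima and maxima. Let $\iota'_X$ and $o'_X$ be defined by this family, and put

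$$\|R\|':=\sum_{X\text{ on }R}\big(\iota'_X(\mathrm{entry})+o'_X(\mathrm{exit})\big)+\sum_{\text{links of }R}\lambda'(e).$$

Lemma 5 applies with $g=\Gamma(X)+\sum_{e\in E(X)}x(e)(\lambda'(e)-\lambda(e))$. As in (7), it gives

$$\eta\sum_{R\in\mathcal S}\|R\|'\le5h^2\Gamma'.\tag{12}$$

Let $R\in\mathcal S$ have request $j$ and visit the cluster $Z_b$ of its chain. Follow $-\Pi^b$ along $R$ from $s_j$ to $Z_b$, and follow $\Pi_b$ from $Z_b$ to $t_j$. The increments are bounded by distinct terms of $\|R\|'$, so

$$\Pi^b(s_j)+\Pi_b(t_j)\le\Pi^b(Z_b)+\Pi_b(Z_b)+\|R\|'\le4\varepsilon+2\|R\|+\|R\|'.$$

The last step uses (10) and (6). By the lower bounds in (10), there are $a'\le b\le a$ with

$$D(s_j,Z_{a'})+D(Z_a,t_j)\le3\delta+2\|R\|+\|R\|'.$$

Either $a'=a$ or $D(Z_{a'},Z_a)\le3\delta$. In both cases

$$1/2\le D(s_j,t_j)\le6\delta+2\|R\|+\|R\|'.$$

Averaging over $\mathcal S$ and using (7) and (12), we get $1/2\le6\delta+76h^2\Gamma'/\varphi$. For large $C_0$ this contradicts (11). ∎

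**7.** We turn to lower bounds for $K=1$. The grid example of [17], in its acyclic form, has loss of order $\sqrt n$. Disjoint copies of it give loss of order $n/\varphi$ for $\sqrt n\le\varphi\le n$. This suggests that the loss might disappear once $\varphi$ exceeds $n$. In digraphs it does not.

**Theorem 3.** *For every $\epsilon>0$ there are $\epsilon'>0$ and arbitrarily large acyclic unit-capacity networks with $\varphi\ge n^{2-\epsilon}$ in which every routing has loss at least $n^{\epsilon'}$.*

*Proof.* We use a lattice construction in the manner of Hesse [18], followed by the counting method of Kleitman and Winston [19]. Fix $k\ge3$ and let $q\to\infty$. Implied constants may depend on $k$.

Some sphere centred at the origin contains a set $S$ of $g\ge q^{k(k-2)}/k$ points of $\{1,\dots,q^k\}^k$. Put $L:=kq$ and $N:=Lq^k+1$. The nodes are the tuples $(t;y_1,\dots,y_k)$ with $0\le t\le L$ and $y_i\in\mathbb Z_N^k$. An arc from layer $t-1$ to layer $t$ leaves $y_i$ unchanged for $i\equiv t\pmod k$, and adds an element of $S$ to each other $y_i$.

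Call a path from layer 0 to layer $L$ *straight* if each $y_i$ receives the same vector at all its moves. Coordinates of displacements are less than $N$. Strict convexity of the ball therefore shows that a straight path is the only path between its ends.

There are $\Phi:=N^{k^2}g^{k-1}$ arcs between consecutive layers. Each lies on $g$ of the $g\Phi$ straight paths. Two distinct straight paths share at most one arc: between two common arcs, counting those arcs themselves, every $y_i$ moves, which forces all their vectors to agree.

Say that two straight paths conflict if they share an arc. In a set $U$ of at least $2\Phi$ straight paths, each pair of consecutive layers contributes at least $|U|^2/(4\Phi)$ conflicting pairs. So some member of $U$ conflicts with at least $L|U|/(2\Phi)$ others.

Let $I$ be a set of arc-disjoint straight paths. Start with $U$ equal to the set of all straight paths. While $|U|\ge2\Phi$, remove a member with the most conflicts in $U$, breaking ties by a fixed order. If it belongs to $I$, record it in a set $F$ and also remove all paths conflicting with it. At most $f:=\lceil2\Phi(\ln g)/L\rceil$ paths are recorded. The final set $U=U(F)$ depends only on $F$, has fewer than $2\Phi$ members, and satisfies $I\subseteq F\cup U(F)$.

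Now retain each straight path independently with probability $1/g$, and make its ends a request. With probability tending to one, at least $\Phi/2$ paths are retained and each arc lies on $O(\log n)$ of them. Thus $\varphi=\Omega(\Phi/\log n)$.

There are at most $(g\Phi+1)^f$ sets $F$. By the Chernoff and union bounds, with probability tending to one every $U(F)$ contains at most $12\Phi/g+2f\log_2(g\Phi+1)$ retained paths. Since $g\ge L$ for large $q$, every routing has $O(\Phi\log^2n/L)$ paths. Its loss is therefore $\Omega(q/\log^3n)$.

Finally, $n=\Theta(q^{k^3+k^2+1})$ and $\Phi=\Omega(q^{2k^3-2k^2+2k})$. Take $k$ large enough in terms of $\epsilon$. ∎

**Remark.** For $K=1$, Theorem 1 is exact up to logarithmic factors when $\varphi$ is of order $\sqrt n$. Theorem 3 shows that the threshold $n^2$ for a polylogarithmic loss cannot be lowered by a power of $n$. Between these two points the upper and lower exponents do not match. The analogous problem for reachability also has a gap. There the bound of [11] was improved somewhat in [20], and we have not carried that improvement over.

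**8.** We finish with two applications.

**Corollary 1.** *In digraphs with integer capacities at least $K$, the algorithm has loss at most $Ch^{2+5/K}n^{1/(K+1)}$ with probability at least $1/2$.*

*Proof.* If $\varphi\le n^{1/(K+1)}$, one path suffices. Otherwise $n/\varphi\le n^{K/(K+1)}$ and

$$(n^2/\varphi)^{1/3}\le n^{(2K+1)/(3K+3)}\le n^{K/(K+1)}.$$

So $\Lambda^{1/K}\le n^{1/(K+1)}$, and Theorem 1 applies. ∎

In particular, given any directed network, one may multiply its capacities by $K$ and run the algorithm. The result has congestion at most $K$. With probability at least $1/2$, its size is within the factor of Corollary 1 of the best routing, even if that routing is also allowed congestion $K$.

For the second application, suppose that requests in a unit-capacity network are served in rounds, with arc-disjoint paths in each round. The rounds may be viewed as wavelengths in an optical network.

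**Corollary 2.** *Suppose that $k$ requests in a unit-capacity digraph can all be served fractionally with load at most $\kappa\ge1$ on every arc. Then 99% of them can be served in at most*

$$C\kappa h^7\max\{1,\ n\kappa/k,\ (n^2\kappa/k)^{1/3}\}$$

*rounds, and such a schedule can be found in expected polynomial time.*

*Proof.* While at least $k/100$ requests remain, their maximum multiflow has value at least $k/(100\kappa)$. The quantity $\varphi/\Lambda$ is increasing in $\varphi$. Fill each round by the algorithm, repeating it until the bound of Theorem 1 is attained. ∎

For example, let the requests form a permutation of the nodes that can be routed fractionally with bounded congestion. Then $O(n^{1/3}\log^7n)$ rounds serve 99% of them.
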